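# Low-Rank Variances and a Cube-Root Law for Variational Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable variational inference for sparse linear models replaces Gaussian variances by low-rank approximations. It then runs the Lanczos algorithm on the resulting precision matrix to find directions of large posterior variance. We ask what the first approximation does to the cost of the second. With exact variances, $O(\log n)$ Lanczos steps reach any fixed accuracy on an image of $n$ pixels. We prove that in total variation models with a flat region, *every* rank-$K$ underestimate of the covariance forces $\Omega(\sqrt{n/K})$ steps, whatever the spectral gap. If the rank and the number of steps share one budget, the sharp threshold is of order $(n\log^2 n)^{1/3}$. A simple floor on the variances restores the logarithmic cost.

## 1. Introduction

Bayesian experimental design for a sparse linear model (SLM) is driven by the leading eigenvectors of the posterior covariance. The double loop algorithm of Seeger & Nickisch (2011) brings these within reach for large images by using the Lanczos algorithm twice. During inference, $K$ steps give a rank-$K$ approximation to the Gaussian variances. Afterwards, $k$ steps on the fitted precision matrix give the design scores.

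Seeger (2010) studied the errors of the first stage. He proved that the algorithm still converges with PCA variances, argued that low-rank errors strengthen sparsity, and varied both budgets experimentally. Papandreou & Yuille (2011) observed that underestimated variances move the method towards maximum a posteriori (MAP) estimation. Neither work bounds the budgets that are needed.

The two stages interact, since the variance errors determine the matrix on which Lanczos runs next. *How many Lanczos steps does the method need to find the leading covariance direction of its own posterior approximation?* To our knowledge, this question has not been considered. For $K$ polynomial in $n$, the answer is the trade-off

$$K k^2\asymp n\log^2 n .$$

Standard Lanczos theory does not give this result. The upper bounds of Kuczyński & Woźniakowski (1992) involve the largest eigenvalue, which here is an outcome of the feedback. The lower bounds of Simchowitz et al. (2018) and Urschel (2021) use specially constructed spectra, while ours is chosen by a nonlinear iteration that may not converge. Small smoothing parameters are known to make reweighted least squares ill-conditioned (Fornasier et al., 2016), but a large condition number alone does not make Lanczos slow.

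After fixing notation in Section 2, we show in Section 3 that rank-$K$ inference quickly comes within $K$ nats of MAP estimation. Section 4 contains our main result, a lower bound that holds for all variational parameters compatible with this fact. Section 5 gives upper bounds and a remedy. In Section 6 we exhibit a design problem on which the bounds match.

## 2. Variational Inference with Low-Rank Variances

We scale the noise variance to one. The posterior over $u\in\mathbb R^n$ is proportional to $e^{-\mathcal E(u)/2}$, where

$$\mathcal E(u)=\|y-Xu\|^2+2\sum_{j=1}^q\tau_j|s_j|,\qquad s=Bu,\quad \tau_j>0 .$$

The rows of $B$ are $b_j^T\ne0$. The Gaussian approximation with parameters $\gamma\succ0$ has precision matrix $A=X^TX+B^T\Gamma^{-1}B$, where $\Gamma=\operatorname{diag}\gamma$. We assume that $A$ is positive definite and that arithmetic is exact.

### 2.1. The Double Loop Algorithm

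Given $z\succeq 0$, the inner loop computes

$$u_*=\operatorname*{argmin}_u\ \|y-Xu\|^2+2\sum_j\tau_j\sqrt{z_j+s_j^2},\qquad \gamma_j^+=\tau_j^{-1}\sqrt{z_j+s_{*,j}^2}.\tag{1}$$

Equivalently, $\gamma^+$ minimizes $h(\gamma)+\sum_jz_j/\gamma_j$, where

$$h(\gamma)=\sum_j\tau_j^2\gamma_j+\min_u\big(\|y-Xu\|^2+s^T\Gamma^{-1}s\big).$$

The function $h$ is smooth, and it is convex because $s_j^2/\gamma_j$ is jointly convex. An initial $z^0$ gives $\gamma^0$. The exact outer update then sets $z_j=\rho_j:=b_j^TA^{-1}b_j$, and alternating the two steps gives $\gamma^1,\gamma^2,\dots$. We assume that the iterates are positive, so that $A$ is defined. This is automatic if $z\succ0$.

A *rank-$K$ scheme* uses instead

$$z_j=b_j^T\Sigma b_j,\qquad 0\preceq\Sigma\preceq A^{-1},\quad \operatorname{rank}\Sigma\le K,$$

where $\Sigma$ may be chosen in any way at each iteration. This includes every *Galerkin* approximation $\Sigma=W(W^TAW)^{-1}W^T$, where $W$ has at most $K$ orthonormal columns. Both the PCA and the Lanczos approximation are of this form. Since $A^{1/2}\Sigma A^{1/2}\preceq I$ has rank at most $K$,

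$$\sum_j z_j/\gamma_j\le\operatorname{tr}(\Sigma A)\le K.\tag{2}$$

### 2.2. Design Scores

A unit-norm candidate measurement $x$ has score $\Delta(x)=\log(1+x^TA^{-1}x)$. The best candidate is an eigenvector for the smallest eigenvalue $\lambda_1$ of $A$.

From a start vector $g$, $k$ Lanczos steps produce an orthonormal basis $Q_k$ of $\{p(A)g:\deg p<k\}$ and the tridiagonal matrix $T_k=Q_k^TAQ_k$. Scoring with $Q_kT_k^{-1}Q_k^T$ in place of $A^{-1}$ selects the Ritz vector $x_k$ for the smallest eigenvalue $\vartheta$ of $T_k$. By the Cauchy–Schwarz inequality,

$$\Delta(x_k)\ge\log(1+1/\vartheta).\tag{3}$$

## 3. Low-Rank Inference Approaches MAP Estimation

Let $\hat u$ minimize $\mathcal E$, and let $\hat s=B\hat u$. Optimality gives a vector $\hat w\in[-1,1]^q$ with $\hat w_j\hat s_j=|\hat s_j|$ and $X^T(y-X\hat u)=\sum_j\tau_j\hat w_jb_j$. Since $\inf h=\mathcal E(\hat u)$, the gap $G(\gamma)=h(\gamma)-\mathcal E(\hat u)$ is nonnegative.

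**Theorem 1.** *Let $G_0=\max\{2K,\,2\sum_j\tau_j(z_j^0)^{1/2}\}$. For every SLM and every rank-$K$ scheme,*

$$G(\gamma^t)\le K\,(G_0/K)^{2^{-t}}.$$

*In particular, $G(\gamma^t)\le2K$ for $t\ge t_0:=\lceil\log_2\log_2(G_0/K)\rceil$. For every $\gamma$, with $u_*$ the mean of the Gaussian approximation,*

$$\mathcal E(u_*)-\mathcal E(\hat u)\le G(\gamma),\qquad \sum_j\tau_j^2(1-\hat w_j^2)\gamma_j\le G(\gamma).\tag{4}$$

**Proof.** Consider one step $\gamma\to\gamma^+$, with gaps $G$ and $G^+$. Let $a=\nabla h(\gamma^+)$ and $P=a^T\gamma^+$. Optimality of $\gamma^+$ gives $a_j=z_j/(\gamma_j^+)^2\ge0$. By convexity,

$$h(\gamma')\ge h(\gamma^+)+a^T\gamma'-P\qquad\text{for all }\gamma'\succ0.$$

Taking the infimum gives $G^+\le P$, and taking $\gamma'=\gamma$ gives $a^T\gamma\le G-G^++P$. By Cauchy–Schwarz and (2),

$$P^2=\Big(\sum_j\sqrt{a_jz_j}\Big)^2\le K\,a^T\gamma\le K(G-G^++P).$$

If $G^+\ge K$, then $(G^+)^2-KG^+\le P^2-KP\le K(G-G^+)$. In all cases, therefore, $G^+\le\max\{K,\sqrt{KG}\}$. Evaluating the objective of (1) at $\hat u$ shows that $G(\gamma^0)\le G_0$, and induction gives the first claim.

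The first inequality in (4) follows from $\tau_j^2\gamma_j+s_j^2/\gamma_j\ge2\tau_j|s_j|$. For the second, use

$$\tau_j^2\gamma_j+s_j^2/\gamma_j\ge2\tau_j\hat w_js_j+\tau_j^2(1-\hat w_j^2)\gamma_j .$$

The convex function $\|y-Xu\|^2+2\sum_j\tau_j\hat w_js_j$ is minimized at $\hat u$ with value $\mathcal E(\hat u)$, and the claim follows. ∎

The rank thus acts like the parameter of a logarithmic barrier. The doubly logarithmic iteration count resembles that of the Lewis weight iteration (Cohen & Peng, 2015). The limit $K$ is sharp: for $X=0$ and $y=0$, every fixed point of a Galerkin scheme of rank $K$ has $G=\sum_jz_j/\gamma_j=K$.

## 4. A Lower Bound for All Low-Rank Schemes

By (4), the coefficients that MAP estimation firmly sets to zero have parameters $\gamma_j$ of total size $O(K)$. We do not know how this total is distributed, so we prove a bound that holds for every distribution.

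### 4.1. Image Models

Let $u$ be an $N\times N$ image, $n=N^2$. An *image model* with constants $\beta\in(0,1]$ and $R\in\mathbb N$ satisfies three conditions.

1. $\|X\|\le1$, and $X^TX$ couples only pixels at most $R$ image rows apart.
2. Each $b_j$ sums to zero and is supported on $R+1$ consecutive image rows.
3. There is a square $\Omega$ of side $M\ge\beta N$ such that every nearest-neighbour difference in $\Omega$ is a row of $B$ and satisfies $\tau_j^2(1-\hat w_j^2)\ge\beta$.

The first condition covers denoising, inpainting and local blur. It also covers every Cartesian Fourier design, since sampling complete Fourier lines couples pixels along one axis only. The second covers total variation, with or without additional local filters. The third says that the MAP image is flat on $\Omega$, with a margin in its optimality conditions.

We call the model *direct* if, for all $f$ and all interior pixels $x$ of $\Omega$,

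$$(Af)_x=f_x+\sum_{x'\sim x}(f_x-f_{x'})/\gamma_{xx'}.$$

Total variation denoising is an example.

Let $S$ be the sum of $\gamma_j$ over the differences in $\Omega$. By Theorem 1, every iterate with $t\ge t_0$ of every rank-$K$ scheme satisfies

$$S\le2K/\beta.\tag{5}$$

This is our only use of $y$, $\tau$ and $\hat w$. Also $\lambda_1\le\mathbf 1^TA\mathbf 1/n\le1$, so the next theorem always applies to the leading covariance direction.

**Theorem 2.** *There are $c,C>0$, depending only on $\beta$ and $R$, with the following property. In an image model, let $K\ge2$, let $\gamma$ satisfy (5), and let $v$ be a unit eigenvector of $A$ with eigenvalue $\lambda\le1$. Run $k$ Lanczos steps from an independent $g\sim N(0,I)$. Suppose that*

*(a) $Kk^2\le cn$, or*

*(b) the model is direct and $Kk^2\le cn\log^2K$.*

*Then $\mathbb E\|Q_k^Tv\|^2\le CK^{-1/2}$.*

Below the threshold, the entire Krylov space is nearly orthogonal to $v$, however well $\lambda$ is separated from the other eigenvalues.

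### 4.2. Local Solutions Hide an Eigenvector

A polynomial of low degree in $A$ acts locally. This is a familiar obstacle for Krylov methods (see Rüde, 2026). Here it means that such a polynomial cannot distinguish $v$ from functions that solve the eigenvalue equation only on a patch.

**Lemma 1.** *Let $A$ be real symmetric with unit eigenvector $v$ and eigenvalue $\lambda$, and let $\operatorname{Re}\zeta=\lambda$. Suppose that real unit vectors $\chi_1,\dots,\chi_J$ and complex vectors $f_1,\dots,f_J$ of norm at most $\kappa$ satisfy*

$$\chi_l^Tp(A)f_{l'}=\delta_{ll'}\,p(\zeta)\qquad\text{whenever }\deg p<k.\tag{6}$$

*Then $\mathbb E\|Q_k^Tv\|^2\le132\kappa^2/J$ for $g\sim N(0,I)$.*

**Proof.** Let $\Phi$ and $F$ have columns $\chi_l$ and $f_l$. Let $(\lambda_i,v_i)$ be an orthonormal eigensystem of $A$, and set

$$g_i=v_i^Tg,\qquad m_i=\|\Phi^Tv_i\|\,\|F^Tv_i\|,\qquad Z_i=\min\{1,\ m_i^2/(8\kappa g_i)^2\}.$$

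We have $\sum_im_i\le\|\Phi\|_F\|F\|_F\le J\kappa$. Bounding the Gaussian density by its maximum gives $\mathbb E\min\{1,a^2/g_i^2\}\le2a$ for $a\ge0$. The $Z_i\in[0,1]$ are independent, so their sum has mean and variance at most $J/4$. By Chebyshev's inequality, $\sum_iZ_i\le J/2$ with probability at least $1-4/J$.

On this event, at most $J/2$ indices have $Z_i=1$. Let $\Pi$ be the orthogonal projection onto the complement in $\mathbb R^J$ of their vectors $\Phi^Tv_i$, so that $\operatorname{tr}\Pi\ge J/2$. By (6),

$$p(\zeta)\operatorname{tr}\Pi=\operatorname{tr}\big(\Pi\Phi^Tp(A)F\big)=\sum_{i:\,Z_i<1}p(\lambda_i)\,v_i^TF\Pi\Phi^Tv_i .$$

Cauchy–Schwarz now yields, for all $p$ of degree less than $k$,

$$|p(\zeta)|^2\le\frac4{J^2}\|p(A)g\|^2\sum_{i:\,Z_i<1}\frac{m_i^2}{g_i^2}\le\frac{128\kappa^2}{J}\|p(A)g\|^2.\tag{7}$$

The same bound holds for $|p(\lambda)|^2$. To see this, assume $p(\lambda)\neq0$ and write $p(x)=p(\lambda)\prod_r(1-\mu_r(x-\lambda))$. Let $\tilde p$ be obtained by replacing each $\mu_r$ with its real part. Then $|\tilde p|\le|p|$ on $\mathbb R$ and $|\tilde p(\zeta)|\ge|p(\lambda)|$, so we may apply (7) to $\tilde p$.

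Since $v^Tp(A)g=p(\lambda)v^Tg$, we obtain $\|Q_k^Tv\|^2\le128\kappa^2(v^Tg)^2/J$ on the event. Outside it, $\|Q_k^Tv\|^2\le1$. The expectation is at most $(128\kappa^2+4)/J$, and $\kappa\ge1$ by (6) with $p=1$. ∎

### 4.3. Proof of Theorem 2

**Part (a).** Put $H=Rk$ and $\zeta=\lambda+\mathrm i$. Starting below the top row of $\Omega$, cut out $J_0=\lfloor(M-1)/(3H)\rfloor$ consecutive strips, each of $3H$ complete image rows. Since $N/k\ge\sqrt{K/c}$, we have $J_0\ge M/(6H)$ for small $c$.

Assign to a strip the vertical differences in $\Omega$ whose lower pixel lies in it, and let $S_l$ be the sum of their $\gamma_j$. Keep the $J\ge J_0/2$ strips with

$$S_l\le2S/J_0\le 24KH/(\beta M).$$

The *core* of a strip is the intersection of its middle $H$ rows with $\Omega$. Let $\chi_l$ be the indicator of the core, normalized to unit length.

Fix a kept strip, and let $A_l$ be the corresponding principal submatrix of $A$. Let $r$ be the restriction to the strip of $(A-\zeta)\mathbf 1=(X^TX-\zeta)\mathbf 1$. By Condition 1,

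$$\|r\|\le\sqrt{5HN}+|\zeta|\sqrt{3HN}\le5\sqrt{HN}.$$

Define $\varphi=-(A_l-\zeta)^{-1}r$, extended by zero. Since $\operatorname{Im}\zeta=1$, we have $\|\varphi\|\le\|r\|$, and hence

$$\varphi^*A\varphi=\lambda\|\varphi\|^2-\operatorname{Re}\varphi^*r\le50HN .$$

The vector $\varphi$ vanishes just above the strip. At a core pixel, $|\varphi|$ is therefore at most the sum of $|b_j^T\varphi|$ over the assigned differences in that column. Since $\sum_j|b_j^T\varphi|^2/\gamma_j\le\varphi^*A\varphi$, the average of $|\varphi|$ over the core is at most

$$\frac{\sqrt{50HN\,S_l}}M\le\Big(\frac{1200R^2Kk^2}{\beta^4n}\Big)^{1/2}\le\frac12$$

for small $c$. So $f=\mathbf 1_{\rm strip}+\varphi$ satisfies $|\chi_l^Tf|\ge\frac12\sqrt{HM}$ and $\|f\|\le7\sqrt{HN}$. Put $f_l=f/(\chi_l^Tf)$, which has norm at most $\kappa=14/\sqrt\beta$.

We check (6). By construction, $(A-\zeta)(\mathbf 1+\varphi)=0$ on the strip. Hence $(A-\zeta)f$ is supported within $R$ rows of the strip's complement. Dividing $p(x)-p(\zeta)$ by $x-\zeta$ shows that $p(A)f-p(\zeta)f$ is supported within $R(k-1)<H$ rows of the complement, so it vanishes on the core. Likewise, $p(A)f$ is supported within $R(k-1)$ rows of the strip, so it vanishes on the other cores.

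Lemma 1 applies with $J\ge\beta\sqrt K/(12R)$, which proves (a).

**Part (b).** Put $\zeta=\lambda$. For small $c$, the square $\Omega$ contains

$$J_0\ge\Big(\frac M{6k}\Big)^2\ge\frac{\beta^2K}{36c\log^2K}$$

disjoint boxes of side $3k$. Let $S_l$ be the sum of $\gamma_j$ over the differences in box $l$. Keep the $J\ge J_0/2$ boxes with

$$S_l\le 2S/J_0\le144c\beta^{-3}\log^2K.$$

The core of a box is its central $k\times k$ square, with normalized indicator $\chi_l$.

In a kept box, let $f$ equal one on the rim and solve $(A-\lambda)f=0$ in the interior. Set $f=0$ outside the box. Since $\lambda\le1$, the discrete maximum principle gives a unique solution, with $0<f\le1$ on the box.

We follow the logarithmic estimate of Moser (1961). With $\psi=-\log f$, the interior equations read

$$\sum_{x'\sim x}\big(e^{\psi_x-\psi_{x'}}-1\big)/\gamma_{xx'}=1-\lambda .$$

Sum them over the interior. An interior edge contributes $(2\cosh(\psi_x-\psi_{x'})-2)/\gamma_{xx'}$. An edge to the rim contributes $(e^{\psi_x}-1)/\gamma_{xx'}$, which is at least $(2\cosh\psi_x-2)/\gamma_{xx'}$. Over the edges with an interior endpoint, we obtain

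$$\sum\frac{(\psi_x-\psi_{x'})^2}{\gamma_{xx'}}\le9k^2,\qquad\text{and so}\qquad\sum|\psi_x-\psi_{x'}|\le3k\sqrt{S_l}.$$

Since $\psi=0$ on the rim, $2\psi_x$ is at most the total variation of $\psi$ along the row through $x$. The average of $\psi$ over the core is therefore at most $\frac32\sqrt{S_l}$. Jensen's inequality gives $\chi_l^Tf\ge k\exp(-\frac32\sqrt{S_l})$, while $\|f\|\le3k$. For small $c$, the vector $f_l=f/(\chi_l^Tf)$ thus has squared norm at most $\kappa^2=9K^{1/4}$.

If a vector vanishes at the pixels of a box at distance at least $i\ge0$ from its rim, then its image under $A$ vanishes at those at distance at least $i+1$. Cores lie at distance at least $k$, so (6) follows as in part (a). Lemma 1 gives the bound $O(K^{-3/4}\log^2K)=O(K^{-1/2})$. ∎

## 5. Upper Bounds

### 5.1. Settled Lanczos Runs

Consider the plain $K$-Lanczos scheme, with one run supplying both the variances and the scores. Call a run at $\gamma$ *settled* if its variances satisfy

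$$\sum_jz_j/\gamma_j^2\le4\|\tau\|^2 .$$

By (1), $z_j\le(\tau_j\gamma_j^+)^2$. A run is therefore settled whenever the next update increases no $\gamma_j$ by more than a factor of two, and in particular at every fixed point.

This condition controls $\operatorname{tr}T_K$, so we need a Lanczos bound that uses the trace in place of $\|A\|$. Other bounds computable from $T_k$ are given by van Dorsselaer et al. (2000). We derive ours by the weighted energy method of Agmon (1982).

Let $v$ be a unit eigenvector for $\lambda_1$. Assume that $\omega=|v^Tg|/\|g\|$ is positive, and put $\ell=\log(3/\omega)$.

**Lemma 2.** *If $k\ge\ell+1$, then $\vartheta-\lambda_1\le2\ell^2\operatorname{tr}(T_k)/(k-1)^3$.*

**Proof.** We may assume $\delta:=\vartheta-\lambda_1>0$. The Krylov space is then not invariant under $A$, so the off-diagonal entries $a_1,\dots,a_{k-1}$ of $T_k$ are positive. Let $\xi=Q_k^Tv$. Then $|\xi_1|=\omega$ and $\|\xi\|\le1$. By the Lanczos recurrence, $(T_k-\lambda_1)\xi$ vanishes except in its last entry. For any weights $\eta$ with $\eta_k=0$, it follows that

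$$\delta\sum_i\eta_i^2\xi_i^2\le(\eta\circ\xi)^T(T_k-\lambda_1)(\eta\circ\xi)=-\sum_{i<k}a_i\xi_i\xi_{i+1}(\eta_i-\eta_{i+1})^2 .$$

Choose $d_i=\operatorname{arcosh}(1+\delta/(4a_i))$, $D_i=d_i+\dots+d_{k-1}$, $D_k=0$ and $\eta_i=\sinh D_i$. Log-convexity of $\cosh$ gives

$$a_i(\eta_i-\eta_{i+1})^2=\frac\delta2\cosh^2\frac{D_i+D_{i+1}}2\le\frac\delta2\cosh D_i\cosh D_{i+1}.$$

Hence $\sum_i\xi_i^2\sinh^2D_i\le\frac12\sum_i\xi_i^2\cosh^2D_i$, which implies $\sum_i\xi_i^2\cosh^2D_i\le2$. The first term alone gives $D_1\le\ell$.

The map $a\mapsto\operatorname{arcosh}(1+\delta/(4a))$ is convex, since its derivative $-1/(a\sqrt{1+8a/\delta})$ is increasing. With $\bar a$ the mean of the $a_i$, Jensen's inequality gives

$$\frac\delta{4\bar a}\le\cosh\frac\ell{k-1}-1\le\frac{\ell^2}{(k-1)^2}.$$

Finally, testing $T_k\succeq0$ on the vector of alternating signs gives $2(k-1)\bar a\le\operatorname{tr}T_k$. ∎

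**Theorem 3.** *In any SLM, a settled run with $K\ge\ell+1$ satisfies*

$$\vartheta-\lambda_1\le\frac{2\ell^2\big(\|X\|\sqrt K+2\|B\|\|\tau\|\big)^2}{(K-1)^3}.$$

**Proof.** Let $V=Q_KT_K^{-1/2}$. Then $V^TAV=I$, so $\|XV\|_F^2\le K$. Also $\|\Gamma^{-1}BV\|_F^2=\sum_jz_j/\gamma_j^2\le4\|\tau\|^2$. Since $T_K^{1/2}=Q_K^TAV$,

$$\sqrt{\operatorname{tr}T_K}\le\|X^TXV+B^T\Gamma^{-1}BV\|_F\le\|X\|\sqrt K+2\|B\|\|\tau\|.$$

Now apply Lemma 2. ∎

In imaging, $\|X\|$ and $\|B\|$ are bounded and $\|\tau\|^2=O(n)$. If $\ell=O(\log n)$, the error is then $O(n\log^2n/K^3)$.

The condition on $\ell$ holds for an independent Gaussian start, where $\omega\ge1/n$ with probability $1-O(n^{-1/2})$. For total variation with diagonal $X$, it also holds for any fixed $g\in[1,2]^n$ and all $\gamma$. In that case the off-diagonal entries of $A$ are nonpositive, so $v$ can be chosen nonnegative, and $\omega\ge1/(2\sqrt n)$.

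### 5.2. Variance Floors

Lower bounds on $z$ give guarantees at every iteration. For $0<\alpha\le1$, define

$$\nu=\Big\|\sum_j\tau_jb_jb_j^T/\|b_j\|\Big\|,\qquad\Lambda_\alpha=\big(\|X\|+\nu/\sqrt\alpha\big)^2 .$$

For total variation and orthonormal wavelet priors with bounded $\tau_j$, we have $\nu=O(1)$.

**Theorem 4.** *In any SLM, let $z_j^0\ge\|b_j\|^2/\Lambda_1$ and $K\le n$. The following hold for all iterates simultaneously.*

*(i) With exact variances, $\|A\|\le\Lambda_1$.*

*(ii) With floored variances $z_j=\max\{b_j^T\Sigma b_j,\ \|b_j\|^2/\Lambda_1\}$ from any rank-$K$ scheme, $\|A\|\le\Lambda_1$ and $z_j\le\rho_j$.*

*(iii) Fix a uniformly random subspace of dimension $\lceil K/2\rceil$. With probability at least $1-qe^{-K/24}$, every Galerkin scheme whose subspaces contain it satisfies $\|A\|\le\Lambda_{K/(4n)}$.*

**Proof.** Suppose $z_j\ge\alpha\|b_j\|^2/\Lambda_\alpha$ for all $j$. By (1), $1/\gamma_j^+\le\tau_j/\sqrt{z_j}$, so

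$$\|A(\gamma^+)\|\le\|X\|^2+\nu\sqrt{\Lambda_\alpha/\alpha}\le\Lambda_\alpha .$$

The supposition holds for $z^0$ and every $\alpha$. It remains to derive it from $\|A\|\le\Lambda_\alpha$ in each case.

For (i) and (ii), take $\alpha=1$ and use $\rho_j\ge\|b_j\|^2/\|A\|$. This also gives $z_j\le\rho_j$ in (ii).

For (iii), $\Sigma\succeq WW^T/\|A\|$. A random $d$-dimensional orthogonal projection retains less than a fraction $d/(2n)$ of the squared norm of a fixed vector with probability at most $e^{-d/12}$ (Dasgupta & Gupta, 2003, Lemma 2.2). A union bound gives $\|W^Tb_j\|^2\ge K\|b_j\|^2/(4n)$ for all $j$, with the stated probability. ∎

If $\|A\|\le\Lambda$, Lemma 2 gives

$$\vartheta-\lambda_1\le4\ell^2\Lambda/(k-1)^2.\tag{8}$$

When $\|X\|$ and $\nu$ are bounded, any fixed accuracy therefore takes $O(\log n)$ steps in cases (i) and (ii), and $O(\sqrt{n/K}\log n)$ steps in case (iii). The floor in (ii) needs no further products with $A$, and it never increases the error of a variance estimate.

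## 6. A Design Problem with Matching Bounds

Fix $\epsilon\in(0,1/2)$. Take the total variation prior with $\tau_j=1$, and start from $z^0=\mathbf 1$. Let $e$ be the indicator of a corner pixel, and let $X$ be positive diagonal with $X^TX=I-(1-\epsilon)ee^T$. Thus a single pixel has been measured poorly. Set

$$\hat u=ne,\qquad\hat w=\operatorname{sign}(B\hat u),\qquad y=X\hat u+X^{-1}B^T\hat w .$$

These satisfy the MAP optimality conditions. The square of side $N-1$ that avoids the corner makes this a direct image model with $\beta=1/2$ and $R=1$. Moreover, $t_0=O(\log\log n)$.

Every inner loop solution satisfies $X^T(y-Xu_*)=B^Tw$ for some $w\in[-1,1]^q$. Hence $\|u_*-\hat u\|_\infty\le8/\epsilon$, and the two differences at the corner have $\gamma_j\ge n-16/\epsilon$. It follows that $\|(A-\epsilon)e\|=O(1/n)$. Since $A\succeq X^TX$, the second eigenvalue of $A$ is at least one. So $\lambda_1\to\epsilon$ and $v\to\pm e$, whichever variances are used. The best score tends to $\log(1+1/\epsilon)$.

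**Corollary 1.** *Fix $a>0$, and let $n^a\le K\le n$ and $t\ge t_0$. Score with $k$ Lanczos steps from an independent Gaussian vector. There are $c,C>0$, depending only on $a$ and $\epsilon$, such that each of the following holds with probability tending to one.*

1. *With exact or floored variances, $k\ge C\log n$ gives $\Delta(x_k)\ge\log(1+1/(2\epsilon))$.*
2. *With any rank-$K$ scheme, $Kk^2\le cn\log^2n$ gives $\Delta(x_k)\le\log2+o(1)$.*
3. *With a rank-$K$ scheme as in Theorem 4(iii), $Kk^2\ge Cn\log^2n$ gives $\Delta(x_k)\ge\log(1+1/(2\epsilon))$.*

**Proof.** Claims 1 and 3 follow from Theorem 4, (8) and (3). For Claim 2, Theorem 2(b) and $v\to\pm e$ give $e^Tx_k\to0$ in probability. Since $A\succeq X^TX$, we have $\Delta(x_k)\le\log(2+(e^Tx_k)^2/\epsilon)$. ∎

The last inequality holds for every $\gamma$, so the selected measurement is equally poor under the exact variational posterior. Setting $k=K$ gives the threshold $(n\log^2n)^{1/3}$.

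Theorem 3 is also sharp, even at fixed points with one start vector used throughout. Keep $X$ and $B$, and let $y=0$. Put $\gamma_j=n$ at the corner and $\gamma_j=K/n$ elsewhere. Draw a Gaussian $g$, compute its $K$-Lanczos variances $z$, which are almost surely positive, and define $\tau_j=\sqrt{z_j}/\gamma_j$. Then $\gamma$ is a fixed point, and $\|\tau\|^2\le n$ by (2). Inequality (5) holds by construction. If $K\to\infty$ and $K^3\le cn\log^2n$, Theorem 2(b) gives $\vartheta\ge1-o(1)$ with probability tending to one, while $\lambda_1\to\epsilon$.

## 7. Discussion

Underestimating variances at rank $K$ makes the precision matrix harder for the Lanczos algorithm. With equal budgets, a logarithmic cost becomes a cube-root cost, and a variance floor removes the effect.

Seeger (2010) found that design quality on $256\times256$ images was stable between 200 and 800 steps and deteriorated with fewer. At that size, $(n\log^2n)^{1/3}\approx200$. This agreement is only suggestive. Our constants are not calibrated, and his prior includes coarse wavelet coefficients, which Theorem 2 does not cover.

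The lower bound concerns single-vector Krylov methods without preconditioning. It does not apply to the sampling estimator of Papandreou & Yuille (2011), which is not an underestimate.

For the plain Lanczos scheme, our upper bound requires a settled run. This is easy to check, but we have not proved that it eventually occurs. The concavity of $\gamma^{-1}\mapsto\log|T_K|$, which Seeger left open as a route to convergence, is false. Take $X=0$, $B=I_3$, $g=\mathbf 1$ and $K=2$. Then $|T_2|=3$ at $\gamma^{-1}=(3,1,1)$ and at $(1,3,1)$, but $|T_2|=2$ at their midpoint. Any convergence proof will need a different argument.
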